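# Stationary Points in $\varepsilon^{-4/3}$ Polynomial-Time Steps, and a Matching Conditional Lower Bound for the Sigmoid Loss

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the time needed to reach a point with $\|\nabla f(x)\|\le\varepsilon$ when $f$ is an explicit, smooth, non-convex training objective. Methods of order $p$ need only $O(\varepsilon^{-(p+1)/p})$ iterations. To our knowledge, however, the best rate with polynomial work per iteration has remained the $\varepsilon^{-3/2}$ of cubic regularization.

We give a deterministic method that takes $O(\varepsilon^{-4/3})$ polynomial-time iterations on every function that is bounded below and has a Lipschitz third derivative. We then prove that further smoothness cannot lower this exponent, under the hypothesis that verifiable computations of length $N$ cannot in general be shortcut to time $N^{1-c}$. The lower bound holds for $\ell_2$-regularized empirical risk minimization with the sigmoid loss. It allows any polynomial dependence on the sample size, the dimension and the inverse regularization weight.

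Under the same hypothesis, three is the highest order at which non-convex tensor methods can attain their iteration bound with polynomial work per iteration.

## 1 Introduction

Training a non-convex model usually means making its gradient small. We call $x$ an *$\varepsilon$-stationary point* of $f:\mathbb R^d\to\mathbb R$ if $\|\nabla f(x)\|\le\varepsilon$. A basic example is empirical risk minimization (ERM) with the sigmoid loss:

$$f(x)=\frac1n\sum_{i=1}^n\phi(\langle a_i,x\rangle)+\frac\lambda2\|x\|^2,\qquad \phi(t)=\frac1{1+e^t}. \tag{1.1}$$

Here the labels are absorbed into the features, $\|a_i\|\le1$, and $\lambda,\varepsilon\in(0,1]$. All inputs are rational, and $|I|$ denotes their total bit length.

Allen-Zhu and Hazan [4] made (1.1) the leading application of non-convex variance reduction. In their experiments it trained about as quickly as its convex counterparts, for which $\mathrm{poly}(|I|/\lambda)$ time suffices. The guarantees known for (1.1) are much weaker.

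- **First-order methods.** The bound of [4] is $O(n+n^{2/3}\varepsilon^{-2})$ component gradients (their $\varepsilon$ is our $\varepsilon^2$). The factor $n^{2/3}$ was later reduced to $\sqrt n$ [13], which is optimal for black-box smooth finite sums [21]. Higher-order smoothness improves the accuracy exponent to $7/4$ and then to $5/3$ [9].
- **Second-order methods.** Cubic regularization takes $O(\varepsilon^{-3/2})$ iterations, each in polynomial time [20].
- **Higher-order methods.** The method of order $p$ takes $O(\varepsilon^{-(p+1)/p})$ iterations [7], which is optimal for its oracle [10]. Each iteration must approximately minimize, at least locally, a non-convex model. For $p\ge3$ we know of no earlier polynomial-time implementation that preserves this rate.

Oracle lower bounds do not apply to (1.1), because an algorithm can read the whole instance. So, allowing polynomial factors in the problem size, what is the true exponent of $1/\varepsilon$?

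### 1.1 Our Results

**Theorem 1.1.** *Suppose $\nabla^3f$ is $L_3$-Lipschitz and $f(0)-\inf f\le\Delta$. Algorithm 1 finds an $\varepsilon$-stationary point within*
$$K=1+64\,\Delta L_3^{1/3}\varepsilon^{-4/3}$$
*iterations. An iteration evaluates the first three derivatives at one point, to finite precision. It then runs deterministically in time polynomial in $d$ and in the bit length of these values. For (1.1), the total time is $\mathrm{poly}(|I|)\,\varepsilon^{-4/3}$.*

The lower bound starts from a total version of the sink-of-verifiable-line problem [8, 11].

**Definition 1.2 (Verifiable Line).** The input is an integer $N$, a string $v_0$, and Boolean circuits $S,V$. Its total size is $s\ge\log_2N$. A pair $(t,v)$ is *valid* if $0\le t\le N$ and $V(t,v)=1$, and we require $(0,v_0)$ to be valid. The task is to find either

- a valid pair $(t,v)$ such that $(t+1,S(v))$ is not valid, or
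- two distinct valid pairs with the same $t$.

Iterating $S$ from $v_0$ solves this in time $N\,\mathrm{poly}(s)$.

**Hypothesis 1.3.** *There is no $c>0$ for which a bounded-error randomized algorithm solves Verifiable Line in time $N^{1-c}\,\mathrm{poly}(s)$.*

The black-box analogue holds, since with long random labels one has to walk the line. A counterexample to the hypothesis would also break every continuous verifiable delay function [12] that supports arbitrary polynomial lengths: it would either reach step $N$ much too early or expose a false proof.

**Theorem 1.4.** *Suppose that, for constants $C,\alpha\ge0$, a bounded-error randomized algorithm finds an $\varepsilon$-stationary point of (1.1) in time $(|I|/\lambda)^C\varepsilon^{-\alpha}$. Then for every $c>0$, Verifiable Line can be solved with bounded error in time $N^{3\alpha/4+c}\,\mathrm{poly}(s)$. In particular, Hypothesis 1.3 implies $\alpha\ge4/3$.*

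Under the hypothesis, the optimal exponent for (1.1) is therefore exactly $4/3$. Our polynomial factors are large, so Theorem 1.1 improves on earlier running times only when $1/\varepsilon$ exceeds a polynomial in the problem size.

**Our Technique.** The algorithm measures the third derivative in the norm defined by the regularized Hessian. If it is large in this norm, the cubic term gives a descent direction, because it is odd. If it is small, the regularized model is convex and well conditioned on an ellipsoid. We can then either descend or converge linearly to a point with small gradient.

For the lower bound, note that a quartic with bounded coefficients can run a computation in a region of width $r$, releasing $r^4$ of objective value per step. This gives $N=r^{-4}$ steps at slope $r^3=N^{-3/4}$. The difficulty is to reuse a small number of coordinates for all $N$ steps without creating any other stationary point, including saddles. We do this with checkpoints stored at geometrically increasing length scales.

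### 1.2 Extensions

**Variance Reduction.** Algorithm 1 tolerates errors in its Taylor model. For a finite sum whose components all have $L_3$-Lipschitz third derivatives, $O(n)+n^{5/6}K\log(2K)\,\mathrm{poly}(d)$ component evaluations suffice, with polynomial work for each (Appendix A).

**Orders Above Three.** For fixed $p$, the $p$-th derivative of (1.1) is $O_p(1)$-Lipschitz and $\Delta\le1/2$. A polynomial-time iteration attaining the rate of [7] would thus give $\alpha=1+1/p$. For $p\ge4$ this contradicts Hypothesis 1.3.

### 1.3 Other Related Works

Nesterov [18] made third-order methods implementable for convex objectives. Sum-of-squares models have polynomial cost at every fixed order. They give fast local convergence [1] and an $\varepsilon^{-2}$ global rate without convexity [23]. Approximating a critical point of a cubic is NP-hard [2], which we avoid by accepting a decrease instead.

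The closest algorithmic ideas are due to Anandkumar and Ge [5], who use third derivatives in flat directions to escape degenerate saddles, and to Ahmadi and Zhang [3], who find local minima of cubics. The ellipsoid we use is the Dikin ellipsoid of interior-point theory [19].

Finding stationary or KKT points to exponentially small error is complete for CLS or PLS, depending on the formulation [14, 15]. Those results do not determine an exponent. Verifiable lines were used to prove hardness of equilibria and of continuous local search in [8, 11, 16]. Hierarchical checkpoints go back to Bennett [6]. Reading back-propagation as a stationarity condition goes back to LeCun [17].

## 2 Notations and Algorithm

Norms of vectors are Euclidean, and norms of tensors are operator norms. For a symmetric tensor $T$ of order $j$, we write $T[u]^j=T[u,\dots,u]$.

Choose a rational $r$ with $\varepsilon/22\le L_3r^3\le\varepsilon/11$, and put $F(x)=f(rx)/(L_3r^4)$. Then $\nabla^3F$ is 1-Lipschitz, and it suffices to find $x$ with $\|\nabla F(x)\|\le11$. Let $C_x(y)$ be the cubic Taylor polynomial of $F(x+y)-F(x)$. It satisfies

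$$|F(x+y)-F(x)-C_x(y)|\le\tfrac1{24}\|y\|^4,\qquad \|\nabla F(x+y)-\nabla C_x(y)\|\le\tfrac16\|y\|^3. \tag{2.1}$$

**Algorithm 1.** Start from $x=0$ and repeat the following steps.

1. Compute a rational cubic $C$ with $C(0)=0$ whose three coefficient tensors are each within $0.01$ of those of $C_x$.
2. Apply Lemma 3.2 to $P(y)=C(y)+\frac14\|y\|^4$, obtaining $y$.
3. If $P(y)>-1$ and $\|y\|<2$, return $r(x+y)$. Otherwise set $x\leftarrow x+y$.

## 3 Two Useful Lemmas

In this section $P$ is any rational cubic plus $\frac14\|\cdot\|^4$, and $\rho=1/(500d^2)$. The decrease in the first lemma does not depend on the size of the coefficients.

**Lemma 3.1 (one move).** *Given $P$ and a rational point $y$, one can find in polynomial time a point $y'$ with $\|y'-y\|\le1$ such that either*

*(a) $P(y')\le P(y)-\rho^2/320$, or*

*(b) $\|\nabla P(y')\|\le1$ and $P(y')\le P(y)+1$.*

*Proof.* Write
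$$P(y+v)-P(y)=\langle g,v\rangle+\tfrac12H[v]^2+T[v]^3+\tfrac14\|v\|^4 .$$

*Case 1: $H+I$ is not positive definite.* Gaussian elimination gives a rational $v\ne0$ with $H[v]^2\le-\|v\|^2$. Scale it so that $\frac12\le\|v\|\le1$. The average of $P(y\pm v)-P(y)$ is at most $-\frac12\|v\|^2+\frac14\|v\|^4\le-\frac1{16}$, which gives (a).

Otherwise $H+2I\succ I$. From its $LDL^\top$ factorization we obtain a rational invertible $W$ such that $D=W^\top(H+2I)W$ satisfies $\frac12I\preceq D\preceq I$. In particular $\|W\|\le1$. Define $R$, $\gamma$ and $\Theta$ by
$$R(u)=P(y+Wu)-P(y)+\|Wu\|^2=\langle\gamma,u\rangle+\tfrac12D[u]^2+\Theta[u]^3+\tfrac14\|Wu\|^4 .$$
Any $u$ with $\|u\|\le1$ and $R(u)\le-\rho^2/320$ gives (a).

*Case 2: some entry satisfies $|\Theta_{abc}|\ge18$.* By polarization,
$$24\,\Theta_{abc}=\sum_{\sigma,\sigma'=\pm1}\sigma\sigma'\,\Theta[e_a+\sigma e_b+\sigma'e_c]^3 .$$
Dividing one of these four vectors by 3 gives $u$ with $\|u\|\le1$ and $|\Theta[u]^3|\ge4$. The odd part $q(t)$ of $R(tu)$ satisfies $q(1)-2q(\frac12)=\frac34\Theta[u]^3$. Hence $|q(t)|\ge1$ for $t=1$ or $t=\frac12$. The even part is at most $\frac34$ there. So $R\le-\frac14$ at one of $\pm u,\pm u/2$.

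Otherwise $\|\Theta\|\le18d^{3/2}$. On the ball $\|u\|\le\rho$ we then have $\|\nabla^2R(u)-D\|\le108d^{3/2}\rho+3\rho^2\le\frac14$, and so
$$\tfrac14I\preceq\nabla^2R(u)\preceq\tfrac54I. \tag{3.1}$$

*Case 3: $\|\gamma\|\ge\rho/8$.* Take $u$ in the direction $-\gamma$ with $\rho/20\le\|u\|\le\rho/10$. By (3.1),
$$R(u)\le-\tfrac\rho8\|u\|+\tfrac58\|u\|^2\le-\rho^2/320 .$$

*Case 4: $\|\gamma\|<\rho/8$.* By (3.1), the map $u\mapsto u-\nabla R(u)$ is a $\frac34$-contraction from the ball of radius $\rho$ into the ball of radius $\frac78\rho$. Its fixed point $u^*$ has $\nabla R(u^*)=0$, and $R(u^*)\le0$ by convexity. Since $W$ is invertible,
$$\nabla P(y+Wu^*)=-2Wu^*,\qquad P(y+Wu^*)\le P(y).$$
This gradient has norm at most $2\rho$. Polynomially many iterations of the contraction, rounded to polynomially many bits, approximate $u^*$ closely enough to give (b). □

**Lemma 3.2 (model solver).** *If $P(0)=0$, one can find in polynomial time a dyadic point $y$ with $\|y\|=O(d^4)$ such that either $P(y)\le-1$, or $\|\nabla P(y)\|\le1$ and $P(y)\le1$.*

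*Proof.* Start from $0$ and apply Lemma 3.1 until (b) occurs or the value reaches $-1$. After each move of type (a), round to a dyadic grid fine enough to retain half of the guaranteed decrease. There are $O(d^4)$ moves, so all points have norm $O(d^4)$, and one grid with polynomially many bits serves throughout. The slack in Case 4 also allows the last point to be rounded. □

*Proof of Theorem 1.1.* Step 1 gives $|C(y)-C_x(y)|\le0.03(1+\|y\|^4)$. Together with (2.1), this yields
$$F(x+y)-F(x)\le P(y)-\tfrac16\|y\|^4+0.03 .$$
If the algorithm continues, then either $P(y)\le-1$, or $P(y)\le1$ and $\|y\|\ge2$. In both cases $F$ drops by at least $0.97$. The initial gap of $F$ is at most $22^{4/3}\Delta L_3^{1/3}\varepsilon^{-4/3}$, which gives the bound $K$.

If the algorithm stops, then $\|\nabla P(y)\|\le1$ and $\|y\|<2$. Therefore
$$\|\nabla F(x+y)\|\le1+8+0.17+\tfrac86<11 .$$

For (1.1) we may take $L_3=1$ and $\Delta=1/2$. The iterates and the rounded derivatives have $\mathrm{poly}(|I|)$ bits, and the latter are computable in polynomial time. □

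## 4 Encoding a Line in a Landscape

**High-Level Ideas.** We use $k$ levels with $B\approx N^{1/k}$ registers each. Level $j$ records every $B^j$-th label of the line, starting from the latest checkpoint above it. A register holding the right label earns a reward. When a level is full, its last register pulls a register on the next level toward the same label. That move earns more than all lower rewards together, and it releases the lower registers for reuse.

**Technical Details.** We first make each step of the line shallow. "Constant depth" refers to circuits of unbounded fan-in and size polynomial in $s$, whose depth is an absolute constant.

**Lemma 4.1.** *From an instance of Verifiable Line one can construct $\ell,m\le s^{O(1)}$, sets $\mathcal V_t\subset\{0,1\}^m$, a string $w_0\in\mathcal V_0$, and a map $\Sigma$ on $\{0,1\}^m$ with the following properties.*

1. *Each string of $\mathcal V_t$ contains $t$ in binary, and $\mathcal V_t=\emptyset$ for $t\ge(N+1)\ell$.*
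2. *The map $\Sigma$ and membership in $\bigcup_t\mathcal V_t$ have constant depth.*
3. *A string $w\in\mathcal V_t$ with $\Sigma w\notin\mathcal V_{t+1}$, or two distinct strings in one $\mathcal V_t$, yields a solution of the instance.*

*Proof.* Let $G$ be a fan-in-two circuit that tests validity of $(t,v)$. Let $G'$ be a fan-in-two circuit that computes $(t+1,S(v))$ and all gate values of $G$ on this new pair. Pad $G'$ to $\ell-1$ gates, where $\ell$ is a power of two.

A string $(t,i,v,\pi,\pi')$ with $0\le i<\ell$ belongs to $\mathcal V_{t\ell+i}$ if two conditions hold. First, $\pi$ lists the gate values of an accepting run of $G$ on $(t,v)$. Second, $\pi'$ lists the first $i$ gate values of $G'$ on $(t,v)$, followed by zeros.

If $i<\ell-1$, the map $\Sigma$ fills in one more gate and increments $i$. Otherwise it copies the new $(t,v,\pi)$ out of $\pi'$ and resets $i$ and $\pi'$. All gates can be checked in parallel, so the depth is constant. Property 3 holds because $(t,i,v)$ determines the string, and only the copying step can fail. □

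Fix an integer $k\ge1$. Let $B$ be the least power of two with $B^k\ge(N+1)\ell$. In Sections 4–6, **poly** denotes a quantity at most $C_k(Bs)^{c_0}$, where the exponent $c_0$ is **independent of $k$**. We may assume that $N$ exceeds a constant depending on $k$.

*Registers.* Each level $j\in\{0,\dots,k-1\}$ has $B$ registers in $\mathbb R^m$, which together form the vector $z_{(j)}$. A *slot* is a pair $(j,t)$ with $t\in\{B^j,2B^j,\dots,B^k\}$. It uses register number $(t/B^j)\bmod B$ of level $j$, denoted $z[j,t]$. Sums over $t$ at level $j$ range over slots.

*Bumps.* Fix $C^3$ piecewise polynomial functions of $\|u\|^2$ with values in $[0,1]$, as follows.

- $\chi(u)$ equals 1 for $\|u\|\le0.1$ and 0 for $\|u\|\ge0.2$.
- $\psi(u)$ is radially non-increasing and equals 0 for $\|u\|\ge0.3$. Its radial slope is at most $-1$ for $0.1\le\|u\|\le0.2$.
- $\kappa(u)$ is a fixed non-decreasing function of $\|u\|^2/m$. It equals $\|u\|^2/(20m)$ for $\|u\|\le3\sqrt m$ and is constant for $\|u\|\ge4\sqrt m$.

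Also fix a $C^3$ piecewise polynomial $\theta:\mathbb R\to[0,1]$ with $\theta(0)=1$ and $\theta=0$ on $[1,\infty)$.

*Reading the time.* For $0\le\tau<B^k$, put $\tau_j=B^j\lfloor\tau/B^j\rfloor$ and define
$$h(j,t)=\sum_{w\in\mathcal V_t}\chi(z[j,t]-w),$$
$$e_j(\tau)=h(j,\tau_j+B^j)+\sum_{\tau_{j+1}<t\le\tau_j}\big(1-h(j,t)\big),\qquad A_j(\tau)=\theta\Big(\sum_{i=j}^{k-1}e_i(\tau)\Big).$$
Note that $0\le h\le1$ and $A_k=1$. The equation $e_j(\tau)=0$ says that level $j$ is filled up to time $\tau_j$ and that its next slot is empty.

*Sources.* The weight $p_{j,t}(w)$ specifies which string is to be written into slot $(j,t)$.

- For $j\ge1$, let $p_{j,t}(w)=\mathbf 1[w\in\mathcal V_t]\,\chi(z[j-1,t]-w)$.
- For $j=0$ and $t\ge2$, let $p_{0,t}(w)=\sum\chi(z[i,t-1]-w')$. The sum is over $w'\in\mathcal V_{t-1}$ with $\Sigma w'=w$, and $B^i$ is the largest power of $B$ dividing $t-1$.
- Finally, let $p_{0,1}(w)=\mathbf 1[w=\Sigma w_0]$.

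*The landscape.* Let $E$ be the least power of 16 above $C_0kB$, for a large absolute constant $C_0$. Let $\mu=1/(200m^2)$. Define
$$\mathrm{Hold}_j=\sum_tA_{j+1}(t-1)\sum_{w\in\mathcal V_t}\psi(z[j,t]-w),$$
$$\mathrm{Write}_j=\sum_tA_j(t-1)\sum_wp_{j,t}(w)\,\kappa(z[j,t]-w),$$
$$g_j=\mathrm{Write}_j-E^2\,\mathrm{Hold}_j,\qquad g=\sum_{j=0}^{k-1}E^j\Big(g_j+\frac\mu2\|z_{(j)}\|^2\Big).$$
Two facts will matter later. The function $g_j$ involves only levels $\ge j-1$, and $E^k\le N\cdot\mathrm{poly}$.

We say that $z$ *decodes* if a solution as in Lemma 4.1 appears among $w_0$, the Boolean roundings of the registers, and their images under $\Sigma$.

**Lemma 4.2.** *If $z$ does not decode, then there are a register $y$, on some level $j$, and a string $w\in\{0,1\}^m$ with $w\ne y$, such that*
$$\Big\langle\nabla_yg(z),\frac{y-w}{\|y-w\|}\Big\rangle\ge\mu E^j .$$

*Proof.* We begin with a gradient bound. Expand $\mathrm{Hold}_i$ or $\mathrm{Write}_i$ as a sum over strings. Apart from the summand with source $w_0$, each summand carries a factor $\psi$ or $\chi$ whose register and center determine that summand. A register is within $0.3$ of at most one string. So at most $kB+1$ summands are nonzero near any point, and the gradient with respect to one register is $O(kB)$.

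Say that levels $\ge j$ *display* $\sigma$ if $\sum_{i\ge j}e_i(\tau)$ is 0 when $\tau_j=\sigma$, and is at least 1 otherwise. For $j=k$ this holds with $\sigma=0$. We descend through the levels.

Suppose that levels $\ge j+1$ display $\sigma$. Call a slot $(j,t)$ *current* if $\sigma<t\le\sigma+B^{j+1}$. Each register on level $j$ has exactly one current slot. Fix such a slot, and regard $g$ as a function of $y=z[j,t]$ alone.

Only $\mathrm{Hold}_i$ with $i\le j$ and $\mathrm{Write}_i$ with $i\le j+1$ involve $y$. Each of their summands has a factor $A_{i'}(\tau)$ with $i'\le j+1$, which vanishes identically in $y$ unless $\tau_{j+1}=\sigma$. When $\tau_{j+1}=\sigma$, every level-$j$ slot occurring in the summand is current. This includes a level-$j$ source in $\mathrm{Write}_0$, because its time $\tau$ is not divisible by $B^{j+1}$. Hence $y$ enters $g$ only through

- the term $-E^{j+2}\sum_{w\in\mathcal V_t}\psi(y-w)$;
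- the term $\frac12\mu E^j\|y\|^2$;
- the factors $\kappa(y-w)$ in summand $t$ of $\mathrm{Write}_j$;
- the detectors $\chi(y-w)$ with $w\in\mathcal V_t$.

Suppose first that some current slot has $0<h(j,t)<1$. Then $0.1<\|y-w\|<0.2$ for some $w\in\mathcal V_t$. The first item contributes at least $E^{j+2}$ to the radial derivative. Everything else contributes $O(kBE^{j+1})$ in absolute value. For large $C_0$ the lemma follows.

Otherwise every current slot has $h\in\{0,1\}$. Its detectors are then at an extreme value, so their gradients vanish. If some current slot has $h(j,t)=0$, take the first one. Levels $\ge j$ then display $t-B^j$, and we descend further. If there is no such slot, call level $j$ *full*. The top level is never full, because $\mathcal V_{B^k}=\emptyset$.

Unless the lemma has already been proved, we thus reach a slot $(j,t)$ with $h(j,t)=0$, such that levels $\ge j$ display $t-B^j$ and one of two cases holds.

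- Level $j-1$ is full. Then $h(j-1,t)=1$, so $p_{j,t}$ is the indicator of one string $w\in\mathcal V_t$, which is a rounded register.
- We have $j=0$. If $t\ge2$, then $e_i(t-1)=0$ forces $h(i,t-1)=1$ at the source level $i$. So $p_{0,t}$ is the indicator of $w=\Sigma w'$, where $w'\in\mathcal V_{t-1}$ is a rounded register or $w_0$. Since $z$ does not decode, $w\in\mathcal V_t$.

Let $y=z[j,t]$ and $u=y-w$. We have $\|u\|>0.1$ because $h(j,t)=0$. No other string of $\mathcal V_t$ is within $0.3$ of $y$, since $z$ does not decode. Therefore
$$\nabla_yg=E^j\big(\nabla\kappa(u)-E^2\nabla\psi(u)+\mu y\big).$$
In the direction $u/\|u\|$, the middle term is non-negative and the last is at least $\mu(\|u\|-\sqrt m)$. If $\|u\|\le3\sqrt m$, the bracket contributes at least $\frac1{100m}-\mu\sqrt m\ge\mu$. Otherwise it contributes at least $2\mu\sqrt m\ge\mu$. □

## 5 Reducing the Degree to Four

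Shrinking the registers of $g$ would blow up its derivatives of order above four. We therefore replace $g$ by a quartic before rescaling.

A *network of size $X$* has at most $X$ nodes, arranged in an absolute constant number of layers. Node $l$ outputs $\sigma_l(u_l)$, where $u_l$ is affine in the inputs and in the nodes of earlier layers. The output is affine in the nodes. All coefficients are at most $X$ in absolute value. Each $\sigma_l$ is an explicit piecewise polynomial, supported in $[-X,X]$, with $C^3$ norm at most $X$.

**Lemma 5.1.** *Each $g_j$ is computed exactly by a network of size poly, which is constructible in time poly.*

*Proof.* From each coordinate $y_a$ of each register, the first layer computes the following, up to additive constants.

- A soft bit in $[0,1]$, equal to the rounded bit when $y_a$ is within $0.3$ of $\{0,1\}$.
- The function $\mathrm{dist}(y_a,\{0,1\})^2$, smoothed where it exceeds $0.09$ so that it stays above $0.09$ and is constant outside an interval.
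- The functions $y_a^2$ and $(y_a-1)^2$, truncated in the same way above $16m$.

All later arguments are bounded by poly, so later activations can be cut off. Products are differences of squares. A Boolean gate of unbounded fan-in is a smooth step applied to a sum. Writing $\bar y$ for the rounding of $y$, we obtain $\chi(y-\bar y)$ and $\psi(y-\bar y)$ exactly. Whenever either is nonzero, the soft bits equal $\bar y$.

Group the summands of $\mathrm{Hold}_j$ and $\mathrm{Write}_j$ by the register $y$ in their $\psi$ or source factor, and by their target register. In each group, only the summand belonging to $\bar y$ can be nonzero. Its presence, its time, and the string $w$ to be written are constant-depth functions of $\bar y$. The summand with source $w_0$ is handled in the same way, with constant bits.

The argument of $\theta$ is a sum, over registers $y'$, of terms
$$b(\bar y)+b'(\bar y,\bar y')\,\chi(y'-\bar y').$$
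The coefficients $b,b'\in\{0,\pm1\}$ have constant depth, because they involve only validity tests and addition and comparison of binary times. For the target register $y''$, we use
$$\|y''-w\|^2=\sum_a\big((1-w_a)(y''_a)^2+w_a(y''_a-1)^2\big),$$
and the truncation does not change $\kappa$. If a register is far from every string, all values computed from its soft bits are multiplied by zero. □

Call a vector $o$ *outward at $x$* if $o_ax_a\ge0$ for all $a$, and $o_a=0$ whenever $|x_a|<2$. Such vectors will represent the confining walls of Section 6.

**Lemma 5.2.** *Let $G$ be computed by a network of size $X$, let $0<\eta<1$, and put $Y=2X/\eta$. In time $Y^{O(1)}$ one can construct a quartic $P(z,\zeta)$ and a number $\delta\ge Y^{-O(1)}$. The number of variables and the coefficients of $P$ are bounded by $Y^{O(1)}$. For all $z$, all $\zeta$, and all $o$ outward at $\zeta$,*
$$\|\nabla_\zeta P+o\|\le\delta\quad\Longrightarrow\quad\|\nabla_zP-\nabla G(z)\|\le\eta .$$

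*Proof.* We first change every activation to $\sigma(u)=1/(1+u^2)$. Convolving $\sigma_l$ with the Poisson kernel $\sigma(u/b)/(\pi b)$ changes it by $O(X\sqrt b)$ in $C^1(\mathbb R)$. Replacing the convolution by a Riemann sum of mesh $b'$ costs a further $O(X^2b'/b^3)$. In a constant number of layers, these errors grow by at most $X^{O(1)}$. We thus obtain a network with activation $\sigma$, rational coefficients and size $Z=Y^{O(1)}$, whose gradient is within $\eta/2$ of $\nabla G$ everywhere.

Give node $l$ a complex variable $\zeta_l$, regarded as two real variables. Use $\mathrm{Re}\,\zeta_l$ as its value in all later affine forms. Let $\gamma_l$ be its output weight, and let $a_{l'l}$ be its weight in $u_{l'}$. Define
$$c_l=(1+\mathrm iu_l)\zeta_l-1,\qquad P=\frac M2\sum_l|c_l|^2+\sum_l\gamma_l\,\mathrm{Re}\,\zeta_l .$$
This is a quartic, and $c_l=0$ gives $\mathrm{Re}\,\zeta_l=\sigma(u_l)$. Put
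$$\pi_l=M\,\mathrm{Re}(\mathrm i\,\bar c_l\zeta_l),\qquad \nu_l=\gamma_l+\sum_{l'}a_{l'l}\pi_{l'} .$$
Here $\pi_l$ is the derivative of the $l$-th penalty with respect to $u_l$, so $\nabla_zP=\sum_l\pi_l\nabla_zu_l$. The hypothesis says that
$$M(1-\mathrm iu_l)c_l+\nu_l+o_l=\epsilon_l,\qquad|\epsilon_l|\le\delta\le1. \tag{5.1}$$

We argue backward from the last layer. Suppose $|\nu_l|+1\le M/2$, and rewrite (5.1) as
$$M(1+u_l^2)\zeta_l+o_l=M(1-\mathrm iu_l)+\epsilon_l-\nu_l .$$
In each real coordinate, the two terms on the left have the same sign. Hence $|\zeta_l|\le3/2$, and so $o_l=0$. Now (5.1) gives
$$|c_l|\le(|\nu_l|+1)/M,\qquad|\pi_l|\le\tfrac32(|\nu_l|+1).$$
The depth is constant, so this recursion bounds all $|\nu_l|$ by $Z^{O(1)}$, independently of $M$. The induction is therefore valid once $M$ is a large enough power of $Z$.

Finally, substitute $\zeta_l=(1+c_l)/(1+\mathrm iu_l)$ and use $\sigma'(u)=\mathrm{Re}\big(-\mathrm i/(1+\mathrm iu)^2\big)$. This gives
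$$\mathrm{Re}\,\zeta_l=\sigma(u_l)+O(|c_l|),\qquad \pi_l=\nu_l\,\sigma'(u_l)+O(\delta+|\nu_lc_l|).$$
Without the error terms, these are the forward and backward passes that compute the gradient of the network. Both $\sigma$ and $\sigma'$ are bounded and Lipschitz, so the resulting error in $\nabla_zP$ is $Z^{O(1)}(\delta+1/M)$. Choose $\delta$ and $M$ to make it at most $\eta/2$. □

**Lemma 5.3.** *In time poly one can construct a quartic $Q$ and a number $\varepsilon_0$ with $N^{-3/4}/\mathrm{poly}\le\varepsilon_0\le1$. The number of variables and the coefficients of $Q$ are bounded by poly. Every $x$ such that $\|\nabla Q(x)+o\|\le\varepsilon_0$ for some outward $o$ yields a solution of the Verifiable Line instance.*

*Proof.* Apply Lemma 5.2 to each $g_j$ with $\eta=\mu/(8E)$. This gives quartics $P_j(z,\zeta^{(j)})$ and a common $\delta$, which we may take to be at most $\mu/2$. Put
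$$P=\sum_jE^j\Big(P_j+\frac\mu2\|z_{(j)}\|^2\Big),$$
and call $(z_{(j)},\zeta^{(j)})$ block $j$.

Suppose that $o$ is outward and that block $j$ of $\nabla P+o$ has norm at most $\delta E^j$ for every $j$. We claim that $z$ decodes. If not, take $y$, $w$ and $j$ from Lemma 4.2. Only the $P_i$ with $i\le j+1$ involve $y$, so Lemma 5.2 gives
$$\|\nabla_yP-\nabla_yg\|\le2E^{j+1}\eta=\mu E^j/4 .$$
Also $\langle o_y,y-w\rangle\ge0$, because $o$ is outward and $w$ is Boolean. Thus $\|\nabla_yP+o_y\|\ge\frac34\mu E^j>\delta E^j$, a contradiction.

Now multiply block $j$ by $r_j=E^{(j-k)/4}\le1$, call the new variables $x$, and let $Q(x)=E^{-k}P$. A monomial of $P_j$ has degree at most four and involves only blocks $\ge j-1$. Its coefficient in $Q$ is therefore multiplied by at most
$$E^{j-k}\,r_{j-1}^{-4}=E .$$
The same bound holds for the quadratic terms, so all coefficients of $Q$ are bounded by poly.

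An outward vector at $x$ rescales to an outward vector in the old variables. A residual of norm $\varepsilon_0$ for $Q$ becomes, in block $j$, a residual for $P$ of norm at most
$$E^kr_j\varepsilon_0\le E^j\cdot E^{3k/4}\varepsilon_0 .$$
It suffices to take $\varepsilon_0=\delta E^{-3k/4}\ge N^{-3/4}/\mathrm{poly}$. □

## 6 Final Theorem

It remains to express $Q$ through sigmoids with equal weights and no offsets. A *sigmoid sum* is a finite sum of functions $\phi(\langle a,\cdot\rangle)$, with repetitions allowed.

We add one variable $\xi$ to supply offsets. It will be held near the minimizer $\xi^*\approx0.246$ of the function $\frac12\xi^2+\phi(\xi)$, which is $\frac12$-strongly convex. By a *$q$-jet* we mean the Taylor polynomial of degree $q$ at the point $(0,\xi^*)\in\mathbb R^2$, modulo constants.

**Lemma 6.1.** *For each $q$, every sufficiently small $q$-jet is the jet of a sigmoid sum with $O_q(1)$ terms and parameters of size $O_q(1)$. The parameters can be approximated in time polynomial in the number of bits required.*

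*Proof.* Let $\Phi(a)$ be the jet of $\phi(\langle a,\cdot\rangle)$. We claim that the partial derivatives of $\Phi$ at rational points span all jets.

Suppose that a linear functional annihilates them. Then it annihilates every $\Phi(a)$, because $\Phi(0)=0$. All odd derivatives of $\phi(t)=\frac12-\frac12\tanh(t/2)$ at zero are nonzero. Differentiating at $a=0$ therefore shows that the functional annihilates the jet of every odd polynomial. But odd polynomials realize every jet. Indeed, let a polynomial $H$ have the desired jet at $(0,\xi^*)$ and the zero jet at $(0,-\xi^*)$, and take $H(v)-H(-v)$. This proves the claim.

Choose rational points $a_i$ and coordinate vectors $b_i$ such that the derivatives $\partial_{b_i}\Phi(a_i)$ form a basis. Since $\phi(t)+\phi(-t)=1$, the map
$$(\vartheta_i)\mapsto\sum_i\big(\Phi(a_i+\vartheta_ib_i)+\Phi(-a_i)\big)$$
vanishes at zero, and its derivative there is invertible. The inverse function theorem gives the parameters, and its contraction iteration computes them. □

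*Proof of Theorem 1.4.* Take $Q$ and $\varepsilon_0$ from Lemma 5.3, and let $d$ be the number of variables. We build the objective from three parts.

*The quartic.* By polarization, $Q(x)-\frac12\|x\|^2$ is a sum of poly terms $\pi(\langle a,x\rangle)$. Here $\|a\|_1\le4$, and $\pi$ is a univariate polynomial of degree at most four with coefficients bounded by poly.

Put $\gamma=1/(1000Bs)$. For a suitable integer $J\le\mathrm{poly}$, the function $(t,\xi)\mapsto\pi(t/\gamma)/J$ has a jet small enough for Lemma 6.1. Take the resulting sigmoid sum, substitute $t=\gamma\langle a,x\rangle$, and repeat it $J$ times. Doing this for every term gives a sigmoid sum $\widetilde Q(x,\xi)$ with poly terms.

For $\|x\|_\infty\le4$ and $|\xi-\xi^*|\le\gamma$, Taylor's theorem bounds the error in the gradient by $\mathrm{poly}\cdot\gamma^q$. Since $N\le B^k$, a choice $q=k+O(1)$ gives, on this region,
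$$\|\nabla_x\widetilde Q(x,\xi)+x-\nabla Q(x)\|\le\varepsilon_0/4. \tag{6.1}$$
This remains achievable with parameters rounded to $O_k(\log(Bs))$ bits.

*The walls.* Choose an integer $T$ with $4\le T\le\mathrm{poly}$ such that $\|\nabla_x\widetilde Q\|\le T-1$ everywhere. For an integer $\beta\ge5$, let
$$\Psi(t,\xi)=T\sum_{l=15\beta}^{5\beta T}\big(\phi(l\xi-\beta t)+\phi(l\xi+\beta t)\big).$$
The function $\omega=-\phi'$ is even, decreases in $|u|$, and satisfies $\omega(u)\le e^{-|u|}$. We have
$$\partial_t\Psi=T\beta\sum_l\big(\omega(l\xi-\beta t)-\omega(l\xi+\beta t)\big).$$
For $\frac15\le\xi\le\frac14$, this gives three facts.

- Every summand has the sign of $t$.
- If $|t|\le2$, then $|\partial_t\Psi|\le5\beta^2T^2e^{-\beta}$. We choose $\beta\le\mathrm{poly}$ to make this at most $\varepsilon_0/(4d)$.
- If $4\le|t|\le T$, some $l$ satisfies $\big|l\xi-\beta|t|\big|\le\frac14$. Its summand has magnitude at least $\frac15$, so $|\partial_t\Psi|\ge T$.

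In particular, $|t+\partial_t\Psi|\ge T$ whenever $|t|\ge4$.

*Holding $\xi$ in place.* For an integer $\Lambda$, define
$$\mathcal F(x,\xi)=\tfrac12\|x\|^2+\widetilde Q(x,\xi)+\sum_{a=1}^d\Psi(x_a,\xi)+\Lambda^2\big(\tfrac12\xi^2+\phi(\xi)\big).$$
The $\xi$-derivatives of the two middle terms are bounded by poly everywhere. So for a suitable $\Lambda\le\mathrm{poly}$, the condition $|\partial_\xi\mathcal F|\le1$ forces $|\xi-\xi^*|\le\gamma$.

Now suppose that $\|\nabla\mathcal F(x,\xi)\|\le\varepsilon_0/2$. Then $|\xi-\xi^*|\le\gamma$, and the walls force $\|x\|_\infty<4$. Let $o_a=\partial_t\Psi(x_a,\xi)$ if $|x_a|\ge2$, and let $o_a=0$ otherwise. This vector is outward, and (6.1) gives $\|\nabla Q(x)+o\|\le\varepsilon_0$. By Lemma 5.3, $x$ yields a solution.

*Normalization.* In the variables $(x,\Lambda\xi)$, the function $\mathcal F$ is half the squared norm plus a sigmoid sum with $n\le\mathrm{poly}$ terms. Let $A\le\mathrm{poly}$ be an integer bound on the norms of their feature vectors. In the variables $A\cdot(x,\Lambda\xi)$, the function $\mathcal F/n$ has exactly the form (1.1). We take
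$$\lambda=\frac1{nA^2},\qquad \varepsilon=\frac{\varepsilon_0}{2nA\Lambda}\ge\frac{N^{-3/4}}{\mathrm{poly}} .$$
Every $\varepsilon$-stationary point of this instance solves the Verifiable Line instance.

The construction, the assumed algorithm and the decoding together take time
$$N^{3\alpha/4}\,(Bs)^{O(1+C+\alpha)},$$
up to a constant factor, where the implied exponent does not depend on $k$. Since $B\le2((N+1)\ell)^{1/k}$, choosing $k$ large in terms of $C$, $\alpha$ and $c$ proves the theorem. □

# Appendix

## A Variance Reduction

The estimator below applies the recursion of [13] to Taylor polynomials. Wu et al. [22] obtained the exponent $5/6$ in a model that counts oracle calls only.

**Theorem A.1.** *Let $f=\frac1n\sum_if_i$, where every $\nabla^3f_i$ is $L_3$-Lipschitz. Let $\Delta$ be a known bound on $f(0)-\inf f$, and let $K$ be as in Theorem 1.1. With probability at least $2/3$, an $\varepsilon$-stationary point can be found from $O(n)+n^{5/6}K\log(2K)\,d^{O(1)}$ cubic Taylor expansions of components, with polynomial work for each.*

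*Proof.* Rescale as in Section 2. Let $T^i_x$ be the cubic Taylor polynomial of $F_i$ at $x$, viewed as a function on $\mathbb R^d$, and let $T_x$ be its average over $i$. Run Algorithm 1 for at most $K$ iterations, in epochs of length $M=\lceil n^{1/6}\rceil$.

At the snapshot $\widetilde x$ that opens an epoch, set $\widehat T=T_{\widetilde x}$. At each later iterate $x_t$, add to $\widehat T$ the average of $T^i_{x_t}-T^i_{x_{t-1}}$ over $b$ fresh uniform indices.

By Lemma 3.2, every step has length $d^{O(1)}$. So the derivatives of $T^i_{x_t}-T^i_{x_{t-1}}$ at $x_t$ are bounded by $d^{O(1)}$. Its derivative of order $j\in\{1,2,3\}$ at $\widetilde x$ is then bounded by $d^{O(1)}M^{3-j}$.

Each entry of $\nabla^j(\widehat T-T_{x_t})(\widetilde x)$ is a sum of at most $Mb$ martingale differences. Azuma's inequality and a union bound show that, with probability at least $2/3$, all these entries are at most
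$$d^{O(1)}M^{3-j}\sqrt{M\log(2K)/b}.$$
Re-expanding at $x_t$ multiplies the contribution of order $j$ to the non-constant coefficients by at most $d^{O(1)}M^{j-1}$. Thus $b=M^5\log(2K)\,d^{O(1)}$ meets the accuracy required in Step 1, with room for rounding. The number of expansions is $O(n+Kn/M+Kb)$, as claimed. □
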